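\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{fact}{Fact}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\lead}{\rightsquigarrow}

\title{Proving Rapid Mixing of Population Dynamics\\ under Hyperbolic and One-Dimensional Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite population with $m$ types evolves by applying a \emph{step function} $f$ to its frequencies and resampling $N$ individuals. Expected sensitivity proves rapid mixing when $f$ is a contraction, and the known extensions still require the orbits of $f$ to converge. We treat chaotic step functions. Throughout, $m$ and $f$ are fixed, $f$ is smooth, and $f$ gives every type positive probability.

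First, if the chain recurrent set of $f$ is hyperbolic, then the mixing time is either $O(\log N)$ or $e^{\Theta(N)}$, and a topological condition decides which. This holds for any number of types, and for two types it covers an open and dense set of step functions. The proof exchanges the futures of two independent runs.

Second, we consider two types and any topologically exact $f$ with non-flat critical points. Here the mixing time divided by $\log N$ tends to $1/(2\chi)$, where $\chi$ is the infimum of the Lyapunov exponents of the periodic orbits. Such a population mixes in logarithmic time if and only if $\chi>0$, and it then exhibits cutoff.
\end{abstract}

\section{Introduction}

\emph{Mixing time} measures how long a random process remembers its initial state. For an evolving population, it is the number of generations needed to reach a steady state. Let $\Delta$ be the simplex of frequency vectors on $m$ types, and let $f:\Delta\to\operatorname{int}\Delta$ be a continuous \emph{step function}, describing selection and mutation. A population of size $N$ evolves by
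\[
X_{t+1}\sim\tfrac1N\,\mathbf{Mult}(N,f(X_t)).
\]
This chain has a unique stationary distribution $\pi_N$. We write $\tmix(\epsilon)$ for the first time at which the law of $X_t$ is within total variation distance $\epsilon$ of $\pi_N$ from every initial population, and $\tmix=\tmix(1/4)$. Asymptotic statements are for $N\to\infty$ with $m$ and $f$ fixed.

\subsection{Population Dynamics beyond Contraction}

Barthe, Espitau, Gr\'egoire, Hsu and Strub~\cite{BEGHS} verify rapid mixing of this program in their logic for \emph{expected sensitivity}, assuming that $f$ is a contraction. They propose more general population dynamics as future work. Panageas, Srivastava and Vishnoi~\cite{PSV} prove $\tmix=O(\log N)$ when all orbits of $f$ converge to one linearly stable fixed point. Panageas and Vishnoi~\cite{PV} also allow unstable fixed points, and show that two stable fixed points or a stable cycle force exponential mixing time. They name chaos among the possible behaviors of $f$, but their theorems do not cover it.

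Chaos is an obstacle for sensitivity arguments. Under every coupling of one generation from $x$ and $y$, the expected distance is at least $\|f(x)-f(y)\|$, and a chaotic map pulls nearby points apart. We show that the same expansion makes the population forget quickly, and for two types we determine how quickly.

\subsection{A Dichotomy for Hyperbolic Step Functions}

An \emph{$\varepsilon$-chain} is a sequence in $\Delta$ with $\|x_{t+1}-f(x_t)\|\le\varepsilon$. We call $f$ \emph{confluent} if, for all $\varepsilon>0$ and $x,y\in\Delta$, there are $\varepsilon$-chains of equal length from $x$ and from $y$ to a common point. We call $f$ \emph{hyperbolic} if its chain recurrent set is uniformly hyperbolic (Definition~\ref{def:hyp}). This is the version of ``Axiom A with no cycles'' for maps that need not be invertible. It allows saddles, horseshoes and strange attractors, such as Plykin's attractor for three types.

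\begin{theorem}[Dichotomy]\label{thm:dich}
Let $f$ be a step function on any fixed number of types.
\begin{enumerate}
\item If $f$ is $C^2$, hyperbolic and confluent, then $\tmix=O(\log N)$. If it also has at least two periodic points, then $\tmix=\Theta(\log N)$.
\item If $f$ is not confluent, then $\tmix=e^{\Theta(N)}$.
\end{enumerate}
\end{theorem}

For hyperbolic $f$, confluence means that there is just one attractor and that it is aperiodic. The second part of the theorem is elementary, and the work lies in the first.

\subsection{Extension: Chaos with Critical Points}

With two types, $f$ is a map $[0,1]\to(0,1)$. A chaotic interval must be folded onto itself, so it contains a critical point and is not hyperbolic. We call $f$ \emph{exact} if there is a closed interval $K$ of positive length such that every interval $I\subseteq[0,1]$ of positive length has $f^n(I)=K$ for all large $n$. A critical point is \emph{non-flat} if some derivative of $f$ is nonzero there. Put
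\[
\chi=\inf\Big\{\tfrac1k\log|(f^k)'(p)| \;:\; k\ge1,\ f^k(p)=p\Big\}.
\]
An exact map has no attracting cycle, so $\chi\ge0$.

\begin{theorem}[Cutoff]\label{thm:cut}
Let $f:[0,1]\to(0,1)$ be $C^\infty$ and exact, with non-flat critical points. For every $\epsilon\in(0,1)$,
\[
\lim_{N\to\infty}\frac{\tmix(\epsilon)}{\log N}=\frac1{2\chi},
\]
where the limit is $\infty$ if $\chi=0$. If $\chi>0$, then $\pi_N$ is within total variation distance $o(1)$ of the absolutely continuous invariant measure of $f$, rounded to multiples of $1/N$.
\end{theorem}

The limit does not depend on $\epsilon$, so for $\chi>0$ the chain has \emph{cutoff}. The constant is set by the least unstable periodic orbits. We make no assumption on the recurrence of the critical orbits or on the growth of derivatives along them.

\subsection{Applications}

Together with known results on interval maps, the two theorems describe typical populations with two types, in both usual senses of the word. For $\lambda\in(3,4)$, the logistic map $y\mapsto\lambda y(1-y)$ sends $[u,1-u]$ into its interior, where $u=(4-\lambda)/8$. Rescaling this interval to $[0,1]$ gives a step function $f_\lambda$.

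\begin{corollary}\label{cor:typ}
\begin{enumerate}
\item For $2\le r\le\infty$ and all $f$ in an open and dense subset of $C^r([0,1],(0,1))$, the mixing time is $O(\log N)$ or $e^{\Theta(N)}$.
\item For almost every $\lambda\in(3,4)$, the population with step function $f_\lambda$ either has mixing time $e^{\Theta(N)}$, or has $\chi>0$ and cutoff at time $\log N/(2\chi)$. Both cases occur on sets of positive measure.
\end{enumerate}
\end{corollary}

\subsection{Outline and Core Contributions}

We begin with an informal example (\S\ref{sec:ex}) and a reduction to Gaussian noise (\S\ref{sec:prelim}). The main contributions are the following.
\begin{itemize}
\item A comparison of two independent runs that exchanges their futures while changing probabilities by only a constant factor. It proves Theorem~\ref{thm:dich} (\S\ref{sec:hyp}).
\item A spreading lemma that carries the sampling noise through critical points with only polylogarithmic losses. It proves Theorem~\ref{thm:cut} (\S\ref{sec:crit}).
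\item The resulting description of typical two-type populations (\S\ref{sec:typ}).
\end{itemize}
We then discuss related work (\S\ref{sec:rw}) and open directions (\S\ref{sec:concl}). Two deterministic lemmas are proved in the appendix.

\section{Exchanging Futures: An Example}\label{sec:ex}

Consider the noisy doubling map $Y_{t+1}=2Y_t+\sigma\xi_t$ on the circle $\RR/\mathbb Z$, where the $\xi_t$ are standard Gaussians. Take two independent runs $Y$ and $Z$, started anywhere at time $-1$. Move $Y_0$ by $2^{-h}(Z_h-Y_h)$, move $Z_0$ by the opposite amount, and exchange the two noise sequences from time $h$ on. The modified runs have traded places at time $h$ and at all later times.

If $2^{-h}\ll\sigma$, the noise that produced $Y_0$ and $Z_0$ hides these moves. So the first run could as well have ended where the second did, and their laws must overlap after about $\log_2(1/\sigma)$ steps. The adjustment at time $0$ depends on the later noise, in contrast to a coupling built one generation at a time.

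For a nonlinear map, the exchange distorts volume at each of $\Theta(\log(1/\sigma))$ steps, and we must bound the total distortion by a constant. Contracting directions need further steps before the endpoints agree. At a critical point the adjustment may not exist at all. We handle the first two issues in \S\ref{sec:hyp}, and use a different argument for the third in \S\ref{sec:crit}.

\section{Expected Sensitivity and Mixing}\label{sec:prelim}

\subsection{Mathematical preliminaries}

\paragraph{Conventions.}
We drop the last coordinate and view $\Delta$ as a subset of $\RR^d$, where $d=m-1$. Norms are Euclidean unless stated otherwise. Constants $c,C>0$ do not depend on $N$ or on the initial population, and $N$ is always large. We write $f_*\nu$ for the image of a measure $\nu$ under $f$, and set
\[
\sigma=N^{-1/2},\qquad \zeta=\sigma\log N.
\]

\paragraph{Expected Sensitivity.}
A probabilistic function $g$ is expected $(z\mapsto\alpha z)$-sensitive for a distance $\mathfrak d$ if, for all $x,y$, some coupling of $g(x)$ and $g(y)$ has expected distance at most $\alpha\,\mathfrak d(x,y)$. The factors $\alpha$ multiply under composition~\cite{BEGHS}. For the distance $\mathbf 1[x\ne y]$, the best factor is $\max_{x,y}\TV(g(x),g(y))$. Hence, to prove $\tmix=O(T)$, it suffices to bound this factor for $T$ generations by $1-c$.

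\paragraph{Chain Classes.}
Write $x\lead y$ if for every $\varepsilon>0$ there is an $\varepsilon$-chain of positive length from $x$ to $y$. This relation is closed and transitive. The \emph{chain recurrent set} $R=\{x:x\lead x\}$ splits into \emph{classes} of mutually related points, and $\lead$ partially orders the classes. We use the following standard facts~\cite{Akin}. Each class $\Lambda$ is compact and satisfies $f(\Lambda)=\Lambda$. Any two of its points are joined by $\varepsilon$-chains inside $\Lambda$, for every $\varepsilon>0$. The limit points of any forward orbit lie in a single class.

A class is \emph{terminal} if it leads to no other class. It then leads to no point outside itself.

\begin{definition}\label{def:hyp}
The map $f$ is \emph{hyperbolic} if there are $C$ and $\kappa<1$ such that every full orbit $(z_t)_{t\in\mathbb Z}$ in $R$ carries projections $P_t$ of $\RR^d$ with $\|P_t\|\le C$ and $P_{t+1}Df(z_t)=Df(z_t)P_t$, and with
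\[
\|Df^k(z_t)v\|\le C\kappa^k\|v\|\quad(v\in\operatorname{ran}P_t),\qquad
\|v\|\le C\kappa^k\|Df^k(z_t)v\|\quad(v\in\ker P_t)
\]
for all $k\ge0$. We also require, as holds for hyperbolic chain recurrent sets in the usual sense, that there be finitely many classes and that the rank of $P_t$ be constant on each.
\end{definition}

\subsection{From Multinomial to Gaussian Noise}

Let $\xi_t$ be independent standard Gaussians in $\RR^d$, conditioned on $\|\xi_t\|\le\log N$. Define
\[
\varphi_t(p)=p+\sigma\,(\operatorname{diag}(p)-pp^{\top})^{1/2}\xi_t,\qquad F_t=\varphi_t\circ f,\qquad Y_{t+1}=F_t(Y_t),
\]
and let $\Gamma$ be the kernel of $Y$. On the compact set $f(\Delta)$, the matrix above is uniformly positive definite. There $\varphi_t$ moves points by at most $\zeta$ and is $O(\zeta)$-close to the identity in $C^2$. In particular, every run of $Y$ is a $\zeta$-chain.

\begin{lemma}\label{lem:gauss}
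Let $f$ be Lipschitz. If $\|x-x'\|=O(\sigma^2)$, then $\TV(\Gamma(x,\cdot),\Gamma(x',\cdot))=O(\sigma)$. Moreover, runs with $X_0=Y_0$ can be coupled so that, except with probability $O(TN^{-1/3})$, $X_t$ is the rounding of $Y_t$ to $N^{-1}\mathbb Z^d$ for all $t\le T$.
\end{lemma}

\begin{proof}
The conditioning removes mass $o(1/N)$. The first claim is then Pinsker's inequality for two Gaussians.

Let $p\in f(\Delta)$. By Stirling's formula, at each lattice point within $O(\zeta)$ of $p$, the multinomial probability and the Gaussian mass of the surrounding lattice cube have ratio $1+O(\sigma\log^3N)$. Both laws put mass $1-o(1/N)$ in this region. If $X_t$ is the rounding of $Y_t$, then $\|X_t-Y_t\|=O(\sigma^2)$. By the first claim, the next step can therefore be coupled with failure probability $O(\sigma\log^3N)$.
\end{proof}

\subsection{Elementary Bounds}

\begin{proposition}\label{prop:easy}
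Every step function has $\tmix=e^{O(N)}$. If $f$ is not confluent, then $\tmix=e^{\Omega(N)}$. If $f$ is Lipschitz and has two periodic points, then $\tmix=\Omega(\log N)$.
\end{proposition}

\begin{proof}
From any state, the next generation consists only of the first type with probability $e^{-O(N)}$. This gives the upper bound.

Suppose that $\varepsilon,x,y$ witness the failure of confluence, and start from the lattice points nearest to $x$ and $y$. By Hoeffding's inequality, $x,X_1,\dots,X_t$ is an $\varepsilon$-chain except with probability $Cte^{-cN}$, and likewise for $y$. The possible endpoints of these chains form disjoint sets. So the two laws are at distance at least $1-2Cte^{-cN}$.

Finally, the orbits of two distinct periodic points stay a fixed distance apart. With high probability, a run stays within $C^t\zeta$ of the deterministic orbit for all $t\le\log N$. This is $o(1)$ for $t\le c\log N$.
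\end{proof}

\section{Hyperbolic Step Functions}\label{sec:hyp}

In this section $f$ is $C^2$, hyperbolic and confluent. We write $U_\delta(A)$ for the closed $\delta$-neighborhood of a set $A$.

\subsection{Chains and Gluing}

We need two deterministic lemmas, both proved in Appendix~\ref{app}. The first describes where chains can go.

\begin{lemma}\label{lem:chains}
For every sufficiently small $\delta>0$, there are $\delta'\in(0,\delta]$, $\varepsilon>0$ and $M\in\mathbb N$ such that the following hold.
\begin{enumerate}
\item[(a)] An $\varepsilon$-chain has at most $M$ terms outside $U_{\delta'}(R)$.
\item[(b)] If an $\varepsilon$-chain visits $U_\delta(\Lambda)$ and later $U_\delta(\Lambda')$, for classes $\Lambda,\Lambda'$, then $\Lambda\lead\Lambda'$.
\item[(c)] An $\varepsilon$-chain that visits $U_{\delta'}(\Lambda)$, with $\Lambda$ terminal, remains in $U_\delta(\Lambda)$ afterwards.
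\item[(d)] If $\Lambda$ is not terminal, there is a full orbit $(w_t)$ that lies in $U_\delta(\Lambda)$ for $t\le0$ and converges to a class $\Lambda'\ne\Lambda$ with $\Lambda\lead\Lambda'$.
\item[(e)] There is exactly one terminal class $\Lambda_*$. Any two of its points are joined by a $\delta$-chain of length exactly $M$ inside $U_\delta(\Lambda_*)$.
\end{enumerate}
\end{lemma}

The second lemma turns a chain into a run with prescribed noise. Fix a class $\Lambda$, with $\dim\ker P_t=u$, and an integer $W$. A sequence $x=(x_0,\dots,x_n)$ with $n\ge2W$, together with two projections $P,Q$, is \emph{$\eta$-admissible} if:
\begin{itemize}
\item $x$ is an $\eta$-chain in $U_\eta(\Lambda)$;
\item $P=P_0$ for some full orbit in $\Lambda$ with $\|z_0-x_0\|\le\eta$;
\item $Q=I-P_{2W}$ for some full orbit in $\Lambda$ with $\|z_0-x_{n-2W}\|\le\eta$.
\end{itemize}
Identify the ranges of $P$ and $Q$ isometrically with $\RR^{d-u}$ and $\RR^u$. Given the noise, define a map $\Phi$ into $\RR^{d(n+1)}$ with components
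\[
\Phi_{-1}(x)=Px_0,\qquad \Phi_j(x)=x_{j+1}-F_j(x_j)\quad(0\le j<n),\qquad \Phi_n(x)=Qx_n .
\]
Runs are the sequences whose middle components vanish. We call $(Px_0,Qx_n)$ the \emph{boundary data} of $x$.

\begin{lemma}[Gluing]\label{lem:glue}
There are $W$, $C$, $\theta<1$ and $0<\eta_0<\eta_1$, depending only on $f$, such that the following hold for every $n$ and every value of the noise.
\begin{enumerate}
\item[(a)] If $x$ is $\eta_1$-admissible, then $\|D\Phi(x)^{-1}\|\le C$.
\item[(b)] If $x,z$ are $\eta_1$-admissible with the same $P,Q$, and $\max_t\|x_t-z_t\|\le\eta_1$, then
\[
\|x_t-z_t\|\le C\sum_j\theta^{|t-j|}\,\|\Phi_j(x)-\Phi_j(z)\|.
\]
\item[(c)] If $z$ is $\eta_0$-admissible and $\max_j\|b_j-\Phi_j(z)\|\le\eta_0$, then some $x$ as in (b) has $\Phi(x)=b$.
\end{enumerate}
\end{lemma}

Fix $\delta$ much smaller than $\eta_0$, and take $\delta',\varepsilon,M$ from Lemma~\ref{lem:chains}. Partition each $U_\delta(\Lambda)$ into finitely many Borel \emph{cells} of diameter at most $\delta$, and assign to each cell a full orbit in $\Lambda$ through a nearby point. The cells of $x_0$ and $x_{n-2W}$ then determine $P$ and $Q$. Finally, take $h=O(\log N)$ with $\theta^h\le\sigma^3$.

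\paragraph{Jacobians.}
For a run $x$, let $J(x)=|\det D\Phi(x)|$. By block elimination, $J(x)$ is the Jacobian of the map from $x_0$ to the boundary data. For square matrices $A,A'$ with $A$ invertible,
\begin{equation}\label{eq:det}
|\det A'|\le|\det A|\,\exp\big(\|A^{-1}\|\,\|A'-A\|_{\mathrm{tr}}\big),
\end{equation}
where $\|\cdot\|_{\mathrm{tr}}$ is the sum of the singular values. With Lemma~\ref{lem:glue}(a), this controls $J$ whenever the changes to a run are summable over time.

\paragraph{Changing the Starting Point.}
Condition on $Y_{-1}$ and on $\xi_0,\xi_1,\dots$, so that the run is a function of $Y_0$. Call $Y_0$ \emph{central} if $\|\xi_{-1}\|\le\frac12\log N$, an event of probability $1-o(1)$. Moving a central point by at most $\sigma^2$ changes its conditional density by a factor $1+o(1)$.

Suppose that $H$ is injective on a Borel set $E$ of central points, moves them by at most $\sigma^2$, and locally agrees with a $C^1$ map of Jacobian at least $c$. Then, for every $g\ge0$, a change of variables gives
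\begin{equation}\label{eq:cov}
\E[g(Y_0)]\ge\tfrac c2\,\E\big[\mathbf 1_E(Y_0)\,g(H(Y_0))\big].
\end{equation}
The same holds for the pair of starting points of two independent runs.

\subsection{Reaching the Attractor}

\begin{proposition}\label{prop:reach}
There is $T_0=O(\log N)$ such that, from every initial point, with probability at least $c$ we have $Y_t\in U_\delta(\Lambda_*)$ for all $t\ge T_0$.
\end{proposition}

\begin{proof}
Consider $M+1$ consecutive windows of $h+1$ positive times. By Lemma~\ref{lem:chains}(a), the run spends one whole window in $U_{\delta'}(R)$. The classes are invariant and separated, so it stays near a single class during that window. Thus, for some fixed window and some fixed class $\Lambda$, the run lies in $U_{\delta'}(\Lambda)$ throughout the window with probability at least $c$. Relabel this window as $0,\dots,h$. If $\Lambda$ is terminal, Lemma~\ref{lem:chains}(c) finishes the proof.

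Otherwise, take $(w_t)$ and $\Lambda'$ from Lemma~\ref{lem:chains}(d). There are constants $k$ and $\tau>0$ such that any run within $\tau$ of $w_0$ is in $U_{\delta'}(\Lambda')$ after $k$ further steps. We show that the run gets this close to $w_0$ with constant probability. Restrict to a sub-event $E$ of constant probability on which $Y_0$ is central and the cells of $Y_0$, $Y_{h-2W}$ and $Y_h$ are fixed.

\emph{The modified run.}
Fix the noise from time $0$ on. Given a run $x=(x_0,\dots,x_h)$ in $E$, form a chain $z=(z_0,\dots,z_n)$ from three pieces: the run $x$, a connecting $\delta$-chain inside $\Lambda$, and $w_{-j},\dots,w_0$. Here $j\ge2W$ is a large constant. The last two pieces can be chosen independently of $x\in E$, with jumps $O(\delta)$ at the junctions and with $n=h+O(1)$.

Let $P,Q$ be the projections for $x$, and $P,Q'$ those for $z$. For a small constant $\tau'>0$, Lemma~\ref{lem:glue}(c) gives a run $x'$ near $z$ with boundary data
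\[
Px'_0=Px_0,\qquad Q'x'_n=Q'w_0+\tau'Qx_h .
\]
The components of $\Phi(x')-\Phi(z)$ vanish before time $h$. They are $O(\delta)$ on the connecting piece, $O(\zeta)$ on the last piece, and $O(\tau')$ at the end. By Lemma~\ref{lem:glue}(b),
\[
\|x'_t-x_t\|=O(\delta\,\theta^{h-t})\quad(t\le h),\qquad \|x'_n-w_0\|=O(\theta^j+\zeta+\tau').
\]
So $\|x'_0-x_0\|\le\sigma^2$, and suitable $j$ and $\tau'$ give $\|x'_n-w_0\|\le\tau$.

\emph{Its probability.}
The map $H:x_0\mapsto x'_0$ is injective on $E$. Indeed, $x'$ determines the boundary data of $x$, and it determines each $x_t$ up to $O(\delta)$. So it determines $x$, by Lemma~\ref{lem:glue}(b). By the same uniqueness and the inverse function theorem, $H$ is locally $C^1$, with Jacobian $(\tau')^uJ(x)/J(x')$.

Pad $D\Phi(x)$ with an identity block to the size of $D\Phi(x')$. The two matrices differ by one block of norm $O(\theta^{h-t})$ for each $t<h$, and by $O(1)$ further bounded blocks. By \eqref{eq:det}, $J(x')\le CJ(x)$. Now \eqref{eq:cov} shows that $Y_{n+k}\in U_{\delta'}(\Lambda')$ with constant probability.

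\emph{Iteration.}
Repeat the argument from time $n+k$. By Lemma~\ref{lem:chains}(b), the next class selected is reachable from $\Lambda'$, so it lies strictly below $\Lambda$. The number of rounds is at most the number of classes. Each round takes $O(\log N)$ steps and succeeds with constant probability.
\end{proof}

\subsection{Exchanging Futures}

\begin{proposition}\label{prop:swap}
There is $T=O(\log N)$ such that $\TV(\Gamma^T(p,\cdot),\Gamma^T(q,\cdot))\le1-c$ for all $p,q\in\Delta$.
\end{proposition}

\begin{proof}
Take independent runs $Y,Z$ from $p,q$. Relabel time $T_0+1$ as $0$, and put $n=2h+M$. By Proposition~\ref{prop:reach}, there is an event $E$ of constant probability on which:
\begin{itemize}
\item both runs lie in $U_\delta(\Lambda_*)$ at times $0,\dots,n$;
\item $Y_0$ and $Z_0$ are central;
\item the cells of both runs at the times $0$, $n-2W$ and $h,\dots,h+M$ are fixed.
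\end{itemize}

\emph{The exchange.}
Exchange the two noise sequences from time $h+M$ on. This preserves their joint law. For a pair $(y,z)$ in $E$, Lemma~\ref{lem:chains}(e) gives a chain that follows $y$ up to time $h$, makes $M$ connecting steps with jumps $O(\delta)$, and then follows $z$. It also gives a chain with the roles reversed.

Apply Lemma~\ref{lem:glue}(c) to both chains, with the exchanged noise and without changing their boundary data. We obtain runs $y',z'$. The run $y'$ has the initial boundary datum of $y$ and the final one of $z$. By Lemma~\ref{lem:glue}(b),
\begin{equation}\label{eq:close}
\|y'_t-y_t\|=O(\delta\,\theta^{h-t})\quad(t\le h),\qquad
\|y'_t-z_t\|=O(\delta\,\theta^{t-h-M})\quad(t\ge h+M),
\end{equation}
and symmetrically for $z'$. In particular, the starting points move by at most $\sigma^2$, and the endpoints are exchanged up to $\sigma^2$.

\emph{Its distortion.}
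For fixed noise, the map $(y_0,z_0)\mapsto(y'_0,z'_0)$ is injective on $E$. Its value determines the boundary data of $y$ and $z$. It also determines both runs up to $O(\delta)$, by \eqref{eq:close} and the fixed cells. As before the map is locally $C^1$, and since it only permutes boundary data, its Jacobian is
\[
\frac{J(y)J(z)}{J(y')J(z')}.
\]
In $D\Phi(y')\oplus D\Phi(z')$, exchange the rows and columns after time $h+M$ between the two summands. By \eqref{eq:close}, the result differs from $D\Phi(y)\oplus D\Phi(z)$ by blocks with geometrically decreasing norms, and by $O(M)$ bounded blocks. So \eqref{eq:det} bounds the Jacobian below by a constant. Applying \eqref{eq:cov} and averaging over the noise gives, for all $g\ge0$,
\begin{equation}\label{eq:swap}
\E[g(Y_n,Z_n)]\ge c_1\,\E[\mathbf 1_E\,g(Y'_n,Z'_n)].
\end{equation}

\emph{The overlap.}
Let $\nu_1,\nu_2$ be the laws of $Y_{n+1},Z_{n+1}$. Choose a set $A$ with
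\[
s:=\nu_1(A^c)+\nu_2(A)=1-\TV(\nu_1,\nu_2).
\]
Apply \eqref{eq:swap} to $g(y,z)=\Gamma(y,A^c)\,\Gamma(z,A)$. The left side is $\nu_1(A^c)\nu_2(A)\le s$. On $E$, Lemma~\ref{lem:gauss} gives
\[
g(Y'_n,Z'_n)\ge\Gamma(Z_n,A^c)\,\Gamma(Y_n,A)-o(1)\ge1-\Gamma(Z_n,A)-\Gamma(Y_n,A^c)-o(1).
\]
Hence $s\ge c_1(\Pr[E]-s)-o(1)$, so $s$ is bounded below by a positive constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
By Lemma~\ref{lem:gauss}, Proposition~\ref{prop:swap} also holds for the population chain, with $c/2$ in place of $c$. Composing this sensitivity bound a constant number of times gives $\tmix=O(\log N)$. The other claims are in Proposition~\ref{prop:easy}.
\end{proof}

\section{Two Types and Critical Points}\label{sec:crit}

We now let $f$ be as in Theorem~\ref{thm:cut}. Until the lower bound at the end of this section, we assume $\chi>0$.

The argument has two stages. The noise first spreads from scale $\sigma$ to scale $\sigma^a$, for an arbitrarily small $a>0$. From that scale, the deterministic map reaches equilibrium before further noise has any effect.

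\subsection{The Deterministic Dynamics}

We use the following results of Rivera-Letelier~\cite{RL} and Rivera-Letelier and Shen~\cite{RLS}.

\begin{fact}
Let $f:K\to K$ be a smooth, topologically exact interval map with non-flat critical points and $\chi>0$.
\begin{enumerate}
\item There is $\delta_0>0$ such that, for every interval $J\subseteq K$ with $0<|J|\le\delta_0$, the longest component of $f^{-n}(J)$ has length $e^{-(\chi+o(1))n}$.
\item There is an invariant probability measure $\mu$ with a density that is positive almost everywhere on $K$. Its correlations between bounded and Lipschitz observables decay: $\TV(f^n_*(\psi\mu),\mu)\to0$ for every Lipschitz $\psi\ge0$ with $\int\psi\,d\mu=1$.
\end{enumerate}
\end{fact}

Cover $K$ by finitely many intervals of length $\delta_0$, so that every subinterval of length at most $\delta_0/2$ lies in one of them. Longer intervals cover $K$ after a bounded number of steps. So the first part gives, as $r\to0$,
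\begin{equation}\label{eq:sharp}
I\subseteq K,\ |I|\ge r\quad\Longrightarrow\quad f^n(I)=K\ \text{ for } n\ge(1+o(1))\log(1/r)/\chi .
\end{equation}
Some fixed iterate of $f$ maps $[0,1]$ onto $K$, and by non-flatness it shortens intervals at most polynomially. Thus there is $C_0$ such that, for small $r$ and every $I\subseteq[0,1]$ with $|I|\ge r$,
\begin{equation}\label{eq:crude}
f^n(I)=K\ \text{ for some } n\le C_0\log(1/r),\qquad |f^j(I)|\ge r^{C_0}\ \text{ for all } j\ge0.
\end{equation}
The second bound follows from the first because $f$ is Lipschitz, after increasing $C_0$.

The same iterate sends absolutely continuous measures to measures with a density relative to $\mu$. Lipschitz functions are dense in $L^1(\mu)$, so
\begin{equation}\label{eq:mix}
\TV(f^n_*\nu,\mu)\to0\quad\text{for every absolutely continuous distribution $\nu$ on $[0,1]$.}
\end{equation}

\subsection{Spreading through Critical Points}

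\begin{definition}
A distribution is \emph{$(v,\beta)$-flat} if it is within total variation distance $\beta$ of a mixture of uniform distributions on intervals of length at least $v$.
\end{definition}

We use three simple properties of flatness.
\begin{itemize}
\item If the distribution is supported in an interval $B$, we may take the intervals inside $B$, after halving $v$ and multiplying $\beta$ by a constant.
\item If $\log|F'|$ varies by at most $\beta\le1$ on $I$, then $\TV(F_*\Unif(I),\Unif(F(I)))=O(\beta)$.
\item For $t\ge1$ and $v\le\sigma$, the law of $Y_t$ is $(v,O(v/\sigma))$-flat, because its conditional density given $Y_{t-1}$ has variation $O(1/\sigma)$. We call this \emph{flatness from fresh noise}.
\end{itemize}

The next lemma applies in two settings, each with a small parameter $r$.
\begin{itemize}
\item \emph{Noisy:} $r=\sigma$, and $Y$ is the Gaussian chain from a point $x$. We put $B_0=\{x\}$ and let $B_{t+1}$ be the closed $\zeta$-neighborhood of $f(B_t)$.
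\item \emph{Noiseless:} $Y_0$ is uniform on an interval $B_0$ of length $r$. We put $Y_{t+1}=f(Y_t)$ and $B_{t+1}=f(B_t)$, and read $\zeta$ as $0$.
\end{itemize}
In both settings $Y_t$ lies in the interval $B_t$. The lemma says that its law is flat at almost the scale of this whole interval.

\begin{lemma}[Spreading]\label{lem:spread}
Fix $a\in(0,1)$, let $\ell=\log(1/r)$, and let $n$ be the first time with $|B_n|\ge r^a$. For $1\le t\le n$, the law of $Y_t$ is $(|B_t|\,\ell^{-O(1)},\,O(\ell^{-2}))$-flat, with constants depending only on $f$ and $a$. In particular, for small $r$, the law of $Y_n$ is $(r^{2a},O(\ell^{-2}))$-flat.
\end{lemma}

\begin{proof}
By \eqref{eq:crude}, $n=O(\ell)$. Call $t<n$ a \emph{fold time} if $B_t$ is within distance $\ell^3|B_t|$ of a critical point.

\emph{There are boundedly many fold times.}
Choose $L\ge2$ larger than $\sup|f'|$, $\sup|f''|$ and $1/|K|$. Suppose that $t$ and $t+k$ are fold times at the same critical point $z$. Both $B_t$ and $B_{t+k}$ lie within $\rho=2\ell^3r^a$ of $z$, and $f^k(B_t)\subseteq B_{t+k}$. Hence $|f^k(z)-z|\le2L^k\rho$. For $|y-z|\le L^{-k}/2$, the identity $f'(z)=0$ gives
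\[
|f^k(y)-z|\le L^k|y-z|^2+2L^k\rho\le L^{-k}/4+2L^k\rho .
\]
If $8L^{2k}\rho\le1$, then $f^k$ maps an interval shorter than $K$ into itself, contradicting exactness. So $k\ge ca\ell$. There are finitely many critical points, and therefore $O(1/a)$ fold times.

The claimed flatness holds at time $0$ in the noiseless setting. In the noisy setting it holds at time $1$, by fresh noise. It now suffices to show that it survives one stretch without folds, and one fold.

\emph{A stretch without folds.}
Suppose that the claim holds at $t_0$, and that $[t_0,t)$ contains no fold time. By non-flatness, $|f''/f'|$ is at most $C$ divided by the distance to the critical set. So for $s\in[t_0,t)$, both $|f'|$ and $|F'_s|$ equal a constant $a_s$ on $B_s$, up to a factor $1+O(\ell^{-3})$. Put $A_s=a_s\cdots a_{t-1}$, with $A_t=1$. Whatever the later noise, the map from time $s$ to time $t$ has slope $(1+O(\ell^{-2}))A_s$ in absolute value on $B_s$. Also
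\[
|B_t|\le2\Big(|B_{t_0}|A_{t_0}+2\zeta\sum_{t_0<s\le t}A_s\Big).
\]
One of these $O(\ell)$ terms is at least $c|B_t|/\ell$. If it is the first, we push forward the flat law of $Y_{t_0}$. If it is the term of index $s$, we push forward the law of $Y_s$, which is $(\sigma\ell^{-2},O(\ell^{-2}))$-flat by fresh noise. In either case the later noise is independent of this variable, and the resulting intervals have length at least $|B_t|\,\ell^{-O(1)}$.

\emph{A fold.}
Let $t$ be a fold time at a critical point $z$ of order $q$, and let $Y_t$ be flat at scale $v=|B_t|\,\ell^{-O(1)}$. Cut the intervals of the mixture into pieces of length comparable to $v\ell^{-4}$. Discard the pieces within $v\ell^{-2}$ of $z$, which have total mass $O(\ell^{-2})$.

On each remaining piece, $\log|f'|$ varies by $O(\ell^{-2})$, and the image has length at least $c(v\ell^{-4})^q$. On the other hand, $|f(B_t)|\le C(\ell^3|B_t|)^q$. Thus $f(Y_t)$ is flat at scale $|f(B_t)|\,\ell^{-O(1)}$. If $|f(B_t)|\ge\zeta$, the claim at time $t+1$ follows because $\varphi_t'=1+O(\zeta)$. Otherwise $|B_{t+1}|\le3\zeta$, and it follows from fresh noise.
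\end{proof}

\subsection{From Flatness to Equilibrium}

\begin{lemma}\label{lem:equil}
For every $\beta>0$ there is $n_0$ such that $\TV(f^n_*\Unif(I),\mu)\le\beta$ for every interval $I$ and every $n\ge2C_0\log(1/|I|)+n_0$.
\end{lemma}

\begin{proof}
Apply the noiseless spreading lemma with $a=1/4$. In at most $C_0\log(1/r)$ steps, it replaces an interval of length $r$ by a mixture of intervals of length at least $\sqrt r$, with error $O(\log^{-2}(1/r))$. Repeat on each interval until its length exceeds a small constant $r_0$. The quantity $\log(1/r)$ at least halves in each round. So the total time is at most $2C_0\log(1/|I|)$, and the total error is $O(\log^{-2}(1/r_0))$. Choose $r_0$ to make this at most $\beta/2$.

The uniform distributions on intervals of length at least $r_0$ form a compact set in total variation, so \eqref{eq:mix} holds uniformly on them. Different parts of the mixture finish at different times. This is harmless, since applying $f$ never increases the distance to $\mu$.
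\end{proof}

\begin{lemma}\label{lem:robust}
There is $b>0$ such that $\TV(\Unif(I)\Gamma^j,f^j_*\Unif(I))=o(1)$, uniformly over $|I|\ge\sigma^b$ and $j\le b^2\log(1/\sigma)$.
\end{lemma}

\begin{proof}
By subdividing, we may assume $r=|I|\in[\sigma^b,2\sigma^b]$. For small $b$ and all $j$ in the stated range, the Lipschitz bound and \eqref{eq:crude} give $\sigma^{1/3}\le|f^j(I)|<r^{1/4}$. By the noiseless spreading lemma, $\nu_j=f^j_*\Unif(I)$ is $(\sigma^{1/2},O(\log^{-2}N))$-flat.

A map $\varphi_t$ changes the uniform distribution on an interval of length at least $\sigma^{1/2}$ by $O(\zeta\sigma^{-1/2})$ in total variation. Hence $\TV(\nu_{j-1}\Gamma,\nu_j)=O(\log^{-2}N)$. Summing over $O(\log N)$ steps proves the lemma.
\end{proof}

\subsection{The Mixing Time}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Put $\ell=\log(1/\sigma)=\frac12\log N$. All times below are $O(\ell)$, so by Lemma~\ref{lem:gauss} we may work with $Y$.

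\emph{Upper bound.}
Let $\chi>0$, and fix $a>0$ with $2a\le b$ and $6C_0a\le b^2$. Apply the noisy spreading lemma from any initial point. After a bounded number of steps, $B_t$ contains the $\zeta$-neighborhood of a point of $K$, and so a subinterval of $K$ of length $\sigma$. By \eqref{eq:sharp}, the time $n$ in the lemma satisfies
\[
n\le(1+o(1))\,\ell/\chi,
\]
uniformly in the initial point. The law of $Y_n$ is $(\sigma^{2a},o(1))$-flat. By Lemmas~\ref{lem:equil} and~\ref{lem:robust}, it is within $o(1)$ of $\mu$ after $\lceil5C_0a\ell\rceil$ further steps.

The time $n$ depends on the initial point, so we check that the law then stays near $\mu$. Being absolutely continuous, $\mu$ is $(\sigma^b,o(1))$-flat. Lemma~\ref{lem:robust} gives $\TV(\mu\Gamma^j,\mu)=o(1)$ for $j\le b^2\ell$, and a bounded number of repetitions extends this to $j=O(\ell)$.

Thus, at time $T=\lceil(1/\chi+6C_0a)\ell\rceil$, every initial population gives a law within $o(1)$ of the rounding of $\mu$. Averaging over $\pi_N$ shows that the same holds for $\pi_N$. So $\tmix(\epsilon)\le T$ for large $N$, and $a$ can be arbitrarily small.

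\emph{Lower bound.}
Now allow $\chi\ge0$. Let $p$ be a periodic point with exponent $\chi_p$, and put $D_t=(f^t)'(p)$. Since $\chi_p\ge0$, we have $c\le|D_t|\le Ce^{\chi_pt}$. Fix a small $\eta>0$ and an integer $k>1/(1-\epsilon)$. For $i=1,\dots,k$, start a run at the lattice point nearest to $p+i\sigma^{1-\eta}$. By Taylor's formula, $e_t=(Y_t-f^t(p))/D_t$ satisfies
\[
e_{t+1}=e_t+O(|D_t|e_t^2)+O(\zeta).
\]
Let $T=\lfloor(1-3\eta)\ell/(\chi_p+\eta)\rfloor$. For $t\le T$, as long as $|e_t|\le(k+1)\sigma^{1-\eta}$, each increment is $O(\sigma^{1+\eta}+\zeta)$. By induction, $e_T=(i+o(1))\sigma^{1-\eta}$.

The $k$ laws at time $T$ therefore have disjoint supports, also after rounding. One of these supports has $\pi_N$-mass at most $1/k$. The corresponding law is at distance at least $1-1/k-o(1)>\epsilon$ from $\pi_N$, so $\tmix(\epsilon)>T$. Letting $\eta\to0$ and $\chi_p\to\chi$ completes the proof.
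\end{proof}

\section{Typical Step Functions}\label{sec:typ}

\begin{proof}[Proof of Corollary~\ref{cor:typ}]
An interval map satisfies Axiom A if it has finitely many hyperbolic attracting cycles and is uniformly expanding on the complement of their basins. Such maps form an open set, and they are dense in $C^r$ by Kozlovski, Shen and van Strien~\cite{KSS}.

Their chain recurrent sets lie in the union of these cycles and the expanding set, so we can take $P_t\in\{0,1\}$. To see that there are finitely many classes, let $x,y\in R$ be nearby points of the expanding set. Pulling $y$ back along a backward orbit of $x$ in its class gives points that approach this class. So $x\lead y$, and symmetrically $y\lead x$. Thus Definition~\ref{def:hyp} holds, and Theorem~\ref{thm:dich} gives the first claim.

For the second claim we use the topological classification of quadratic maps~\cite{dMvS}. Apart from countably many $\lambda\in(3,4)$, either $f_\lambda$ is exact, or there is a cycle of at least two disjoint closed intervals, each mapped into the interior of the next. In the latter case, fine chains started in different intervals never meet. Then $f_\lambda$ is not confluent, and $\tmix=e^{\Theta(N)}$. This occurs, for example, for all $\lambda$ slightly above $3$.

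By Avila and Moreira~\cite{AM}, almost every quadratic map without an attracting cycle satisfies the Collet--Eckmann condition, meaning that derivatives grow exponentially along the orbit of the critical value. This condition implies $\chi>0$~\cite{NS}. So Theorem~\ref{thm:cut} gives cutoff for almost every exact $f_\lambda$. The exact parameters have positive measure, since they include the mixing Benedicks--Carleson parameters near $4$~\cite{Young}.
\end{proof}

\section{Related Work}\label{sec:rw}

The closest work concerns the same Markov chain. Dixit, Srivastava and Vishnoi~\cite{DSV} prove rapid mixing of a selection-mutation model under strong mutation, and ask for a better understanding of its mixing time. Vishnoi~\cite{Vishnoi} treats two types, and the results in~\cite{PSV,PV} treat general step functions with convergent orbits, as well as stable cycles. To our knowledge, no logarithmic bound was known for this chain with a chaotic step function. Cutoff near a stable equilibrium is known for related processes~\cite{BJ,BBL}. The Gaussian approximation in Lemma~\ref{lem:gauss} is classical; see Carter~\cite{Carter} for sharper estimates.

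Random perturbations of hyperbolic systems have a long history~\cite{Kifer}. Blank, Keller and Liverani~\cite{BKL} prove spectral stability for Anosov diffeomorphisms, and Fannjiang, Nonnenmacher and Wo\l owski~\cite{FNW} obtain logarithmic dissipation times for noisy volume-preserving Anosov maps. Logarithmic mixing on a hyperbolic attractor is thus the expected behavior. Theorem~\ref{thm:dich} proves it from every initial population, for maps that may be singular or non-invertible and may have other hyperbolic classes. Deterministic maps also speed up random walks on finite spaces~\cite{CD,DM}. Our gluing lemma is a finite-time form of the standard shadowing argument~\cite{Palmer}, and connecting segments of bounded length come from Bowen's specification property~\cite{Bowen}. Exchanging parts of two independent samples is the idea behind van den Berg's disagreement method~\cite{vdB}.

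For interval maps with critical points, Baladi and Viana~\cite{BV} prove convergence of the stationary densities and stability of the mixing rate under bounded noise. They assume exponential growth and slow recurrence along the critical orbit. Shen~\cite{Shen} proves stochastic stability under a summability condition on the critical orbits. Theorem~\ref{thm:cut} needs only $\chi>0$, shows that this condition is necessary for logarithmic mixing, and identifies the leading constant. The deterministic meaning of that constant is due to Rivera-Letelier~\cite{RL}. The bound on return times to a critical point in Lemma~\ref{lem:spread} is an argument of Przytycki~\cite{Prz}.

\section{Conclusion}\label{sec:concl}

We have classified the mixing time of population dynamics for hyperbolic step functions, and computed its ratio to $\log N$ for exact two-type step functions with non-flat critical points. In both settings, a program whose single steps amplify differences can have small expected sensitivity after $O(\log N)$ steps.

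Several questions remain. For three or more types, we do not treat non-hyperbolic attractors, and we do not prove cutoff. Our constants depend on $m$ and $f$, so a growing number of types needs other ideas. Finally, we have proved that the sensitivity bounds are valid, but we have not derived them in the logic of~\cite{BEGHS}. A proof rule for the exchange in Proposition~\ref{prop:swap} would have to let an early sample depend on later ones.

\appendix
\section{Details for the Deterministic Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:chains}]
We prove the parts in the order in which the constants are chosen.

(b) Suppose that such chains exist for a pair $\Lambda,\Lambda'$ with $\delta$ and $\varepsilon$ arbitrarily small. Moving their endpoints onto the two classes shows that $\Lambda\lead\Lambda'$. There are finitely many pairs, so (b) holds for all small $\delta,\varepsilon$.

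(c) If this failed for arbitrarily small $\delta'$ and $\varepsilon$, a limit of exit points would be a point $y\notin\Lambda$ with $\Lambda\lead y$.

(a) The closure $S$ of $\Delta\setminus U_{\delta'}(R)$ contains no chain recurrent point. By compactness, for small $\varepsilon$ no $2\varepsilon$-chain leads from a point of $S$ to itself. So the terms of an $\varepsilon$-chain that lie in $S$ are more than $\varepsilon$ apart, and their number is bounded.

(d) Take finer and finer chains from $\Lambda$ to another class, and extend them backwards by orbits in $\Lambda$. Index each so that time $1$ is its first exit from $U_\delta(\Lambda)$. A subsequential limit is an orbit $(w_t)_{t\le1}$ with $w_t\in U_\delta(\Lambda)$ for $t\le0$, with $w_1\notin\Lambda$, and with $\Lambda\lead w_1$. The forward orbit of $w_1$ converges to a class $\Lambda'$, and $w_1\lead\Lambda'$. If $\Lambda'=\Lambda$, then $w_1\in\Lambda$, a contradiction.

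(e) A terminal class exists because there are finitely many classes. By (c) and confluence it is unique. Fix $z\in\Lambda_*$. Confluence gives arbitrarily fine chains of equal length from $z$ and from $f(z)$ to a common point. By (c), applied with $\delta/2$, we may assume that they stay in $U_{\delta/2}(\Lambda_*)$. Move the common endpoint onto $\Lambda_*$ and continue to $z$ inside $\Lambda_*$. Prefixing the second chain with $z$ gives two closed $\delta$-chains at $z$ whose lengths differ by one. So there are closed $\delta$-chains at $z$ of every large length.

By compactness, every point of $\Lambda_*$ is joined to $z$, in both directions, by $\delta$-chains of bounded length inside $\Lambda_*$. Hence (e) holds for every large $M$, as does (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
First let $(\bar z_t)$ be a full orbit in $\Lambda$, and let $g_t=v_{t+1}-Df(\bar z_t)v_t$. Solve for $P_tv_t$ forwards and for $(I-P_t)v_t$ backwards. For $t_1\le t\le t_2$, this gives
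\begin{equation}\label{eq:dich}
\|v_t\|\le C\Big(\kappa^{t-t_1}\|P_{t_1}v_{t_1}\|+\kappa^{t_2-t}\|(I-P_{t_2})v_{t_2}\|+\max_{t_1\le j<t_2}\|g_j\|\Big).
\end{equation}
Now let $z$ be $\eta_1$-admissible, and consider any operator
\[
\mathcal Lv=\big(Pv_0,\ (v_{t+1}-A_tv_t)_{0\le t<n},\ Qv_n\big)\qquad\text{with }\|A_t-Df(z_t)\|\le\gamma .
\]
For $\eta_1$ small in terms of $W$ and $\gamma$, every window of $z$ of length $2W$ is within $\gamma$ of a true orbit in $\Lambda$. For the first and last windows, we use the orbits that define $P$ and $Q$.

Apply \eqref{eq:dich} on the window centered at $t$, or on the first or last window if $t$ is within $W$ of an end. With $\|\cdot\|_\infty$ denoting the largest norm of a block, we obtain
\[
\|v\|_\infty\le C\|\mathcal Lv\|_\infty+C(\kappa^W+\gamma)\|v\|_\infty ,
\]
where $C$ does not depend on $W$ or $\gamma$. Choose $W$ large and $\gamma$ small to absorb the last term. Since $\mathcal L$ is square, it is invertible, and its inverse is bounded in this norm independently of $n$.

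Conjugating $\mathcal L$ by the weights $\theta^{-|t-j|}$ changes it by $O(1-\theta)$. So for $\theta$ close to $1$, the conjugate also has a bounded inverse, for every $j$. Hence the blocks of the inverse satisfy
\[
\|(\mathcal L^{-1})_{t,j}\|\le C\theta^{|t-j|}.
\]
Taking $A_t=DF_t(z_t)$ and applying Schur's test gives (a). Taking $A_t$ to be the average of $DF_t$ over the segment from $z_t$ to $x_t$ gives $\mathcal L(x-z)=\Phi(x)-\Phi(z)$, and hence (b).

For (c), the second derivatives of the $F_t$ are uniformly bounded. So, for a suitable $C$ and small $\eta_0$, the map $x\mapsto x-D\Phi(z)^{-1}(\Phi(x)-b)$ is a contraction of the ball $\|x-z\|_\infty\le C\eta_0$ into itself. Its fixed point is the required sequence.
\end{proof}

\end{document}
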